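\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{Nested Finite Differences Scheme for Gradient Approximation:\\
the Sharp Deterministic Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of the gradient of a function of $n$ variables from $N$ noisy values, taken at points fixed in advance. For functions with Lipschitz Hessian, the deterministic error bounds of central finite differences, and of the mixed scheme of Boresta, Colombo, De Santis and Lucidi, contain a factor $\sqrt n$ that does not decrease with $N$. We construct a mixture of central differences, along directions generated on nested blocks of coordinates, for which this factor becomes
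\[
1+\frac{\sqrt n}{\log(eN/n)}
\]
with no increase of the noise variance. We also prove that this is the exact order, for every $n$ and every $N\ge 2n$. The resulting mean squared error is minimax, up to absolute constants, among all fixed designs and all linear or nonlinear estimates. In particular $\exp(\Theta(\sqrt n))$ evaluations are necessary and sufficient for a deterministic scheme to match the randomized ones. For functions with Lipschitz $p$-th derivative, $p\ge2$, the sharp factor is $1+\sqrt n/\log^{p/2}(eN/n)$ and the threshold is $\exp(\Theta(n^{1/p}))$.
\end{abstract}

\section{Introduction}

Derivative free optimization (DFO) deals with objective functions that can be evaluated, often with noise, but not differentiated. Many DFO algorithms replace the gradient by an estimate built from function values. The evaluation points may be drawn at random, as in Gaussian and spherical smoothing \cite{FKM,NS}, or be fixed, as in finite differences and in the design of experiments schemes of \cite{BDHH}. The two approaches are compared in \cite{BCCS}. With fixed points, the truncation error obeys a bound that holds in every run.

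This property motivates the Normalized Mixed Finite Difference scheme (NMXFD) of Boresta, Colombo, De Santis and Lucidi \cite{BCDL}. Along each coordinate, it averages $m$ central differences with steps up to $\sigma S$, for a total of $N=2mn$ evaluations. The main result of \cite{BCDL}, Theorem~3.1, bounds the truncation error by $\sqrt n\,H\sigma^2S^2/6$ when the Hessian is $H$-Lipschitz. Additional evaluations reduce the noise variance, at the rate $1/N$, but leave this bound unchanged.

The factor $\sqrt n$ is the one of Central Finite Differences (CFD); see \cite{BCCS} and the recent account \cite{BCS}. Lam, Li and Zhang \cite{LLZ} work with a larger class, defined by a Taylor condition at one point. They place the minimax mean squared error of linear schemes between the orders $n^{4/3}N^{-2/3}$ and $n^{5/3}N^{-2/3}$, the latter being attained by replicated CFD. Their lower bound for nonlinear estimates has no dimension factor in the Euclidean case. Farzin, Pun, Braun and Shames \cite{FPBS} take differences along a spherical design. Their bound has a factor $n$ if only the third derivative is bounded; with a bounded fifth derivative, that factor moves to a higher order term. Random directions, on the other hand, give a bias that does not depend on the dimension \cite{ACPT}, and the random frame estimate analysed by Loginov et al.\ \cite{LDT} has mean squared error of order $n^{4/3}N^{-2/3}$.

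Here we determine how far the factor $\sqrt n$ can be lowered without randomization. Under the hypothesis of \cite{BCDL}, and at equal variance, the best possible factor has order $1+\sqrt n/\log(eN/n)$. It becomes bounded when $\log N$ has order $\sqrt n$, although a net of the sphere needs exponentially many points. Upper and lower bounds match without any logarithmic loss, and they extend to every higher order of smoothness.

The new scheme splits a step into many short steps, so that only a short step pays the factor $\sqrt n$. This is the leave-one-out idea of Lindeberg's and Stein's proofs of the central limit theorem. A related rigidity of functions with uniformly continuous Hessian underlies \cite{NSe}. What is specific to our scheme is the nested choice of the short steps, which costs only a constant factor per step in the number of points. The lower bound uses the van Trees inequality \cite{GL}, and hard functions obtained from a maximum of affine functions by Moreau smoothing \cite{GN} and repeated convolution \cite{AH}. Slabs of width $\sqrt{\log(eN/n)}$ go back to Gluskin \cite{Gl}, and densities with controlled Fisher information on convex sets are used in discrepancy theory \cite{SV,AS}. We adapt these tools to an arbitrary design by means of a projection lemma (Lemma~\ref{lem:proj}).

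Section~\ref{sec:problem} formulates the problem and states the main theorem. Section~\ref{sec:scheme} constructs the scheme and bounds its truncation error. Section~\ref{sec:noise} treats noisy data and proves optimality. A numerical illustration is given in Section~\ref{sec:num} and conclusions in Section~\ref{sec:concl}. The two longer proofs are in the Appendix.

\section{The Gradient Estimation Problem}\label{sec:problem}

Vectors carry the Euclidean norm and multilinear forms the operator norm. The canonical basis is $e_1,\dots,e_n$, and $\log$ is the natural logarithm. For an integer $p\ge2$, let $\cF_p(H)$ be the set of $f\in\mathcal C^p(\R^n)$ such that
\[
\|D^pf(x)-D^pf(y)\|\le H\|x-y\|\qquad\text{for all }x,y\in\R^n .
\]
The case $p=2$ is the hypothesis of \cite{BCDL}. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. If $\Pi_x$ is the Taylor polynomial of degree $p-1$ of $\nabla f$ at $x$, then
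\begin{equation}\label{taylor}
\|\nabla f(x+w)-\Pi_x(w)\|\le \frac{H\|w\|^p}{p!},\qquad \Pi_x(0)=\nabla f(x).
\end{equation}

A \emph{fixed design} is a list $u_1,\dots,u_N\in\R^n$, with repetitions allowed. The data are
\[
\tilde f_j=f(x+u_j)+\epsilon_j,\qquad j=1,\dots,N,
\]
where the $\epsilon_j$ are independent $\mathcal N(0,\lambda^2)$ variables. A \emph{linear scheme} is a fixed design together with weights $w_j\in\R^n$. Its output $\sum_j\tilde f_jw_j$ has mean
\[
G(x)=\sum_{j=1}^Nf(x+u_j)\,w_j
\]
and variance (trace of the covariance) $\lambda^2\sum_j\|w_j\|^2$. Its truncation error is $\|G(x)-\nabla f(x)\|$.

Shrinking the steps reduces the truncation error at the expense of the variance, so schemes must be compared at equal variance. We call a scheme \emph{$r$-stable} if
\begin{equation}\label{stable}
\sum_{j=1}^N\|w_j\|^2\le\frac{n^2}{Nr^2}.
\end{equation}
Equality holds for CFD with step $r$, replicated $N/(2n)$ times.

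NMXFD combines central differences with steps $t_1,\dots,t_m$ and positive coefficients $a_j$ of sum one. If it is $r$-stable, the Cauchy--Schwarz and Jensen inequalities give
\[
\frac1{r^2}\ge m\sum_j\frac{a_j^2}{t_j^2}\ge\Big(\sum_j\frac{a_j}{t_j}\Big)^2\ge\Big(\sum_ja_jt_j^2\Big)^{-1}.
\]
Its truncation error on $f(x)=\frac H6\sum_ix_i^3\in\cF_2(H)$ is therefore
\begin{equation}\label{floor}
\frac{\sqrt n\,H}{6}\sum_ja_jt_j^2\ \ge\ \frac{\sqrt n\,Hr^2}{6}.
\end{equation}
Thus no choice of $m$, of the steps or of the coefficients lowers the factor $\sqrt n$ for that scheme.

To state the main result, put
\[
\ell=\log\frac{eN}{n},\qquad \kappa_p=1+\frac{\sqrt n}{\ell^{p/2}},
\]
and define the minimax error of fixed designs by
\[
\mathcal R_p(n,N)=\inf_{u_1,\dots,u_N}\ \inf_{\widehat G}\ \sup_{f\in\cF_p(H)}
\big(\E\|\widehat G(\tilde f_1,\dots,\tilde f_N)-\nabla f(x)\|^2\big)^{1/2},
\]
where $\widehat G$ ranges over all measurable maps. This quantity does not depend on $x$.

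\begin{theorem}\label{thm:main}
For every integer $p\ge2$ there are constants $c,C,m_p$, with $m_2=2$, such that the following holds for all $n\ge1$, $N\ge m_pn$ and $H,r,\lambda>0$.
\begin{enumerate}
\item[(i)] There is an $r$-stable linear scheme with $N$ evaluations such that
\[
\|G(x)-\nabla f(x)\|\le C\kappa_pHr^p\qquad\text{for all }f\in\cF_p(H),\ x\in\R^n .
\]
For $p=2$ the right-hand side can be taken to be $(1+11\sqrt n/\ell)\,Hr^2$.
\item[(ii)] Every $r$-stable linear scheme with $N$ evaluations satisfies, at every $x$,
\[
\sup_{f\in\cF_p(H)}\|G(x)-\nabla f(x)\|\ge c\,\kappa_pHr^p .
\]
\item[(iii)] The minimax error satisfies
\[
c\,(\kappa_pH)^{\frac1{p+1}}\Big(\frac{n\lambda}{\sqrt N}\Big)^{\frac p{p+1}}
\le\mathcal R_p(n,N)\le
C\,(\kappa_pH)^{\frac1{p+1}}\Big(\frac{n\lambda}{\sqrt N}\Big)^{\frac p{p+1}} .
\]
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:noise}. For a Lipschitz Hessian, part (iii) says that, up to absolute constants,
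\[
\mathcal R_2(n,N)^2\asymp\Big(\frac{H\lambda^2}{N}\Big)^{2/3}
\Big(n^{4/3}+\frac{n^{5/3}}{\log^{2/3}(eN/n)}\Big).
\]

\section{A Nested Estimate of the Gradient}\label{sec:scheme}

For a block $B\subseteq\{1,\dots,n\}$, let $\R^B$ be the span of $\{e_i:i\in B\}$ and $P_B$ the orthogonal projector onto it. A \emph{rule on $B$} is a random pair $(X,W)\in\R^B\times\R^B$ that takes finitely many values, called atoms, and has the same law as $(-X,-W)$. For $h>0$ it defines the estimate
\begin{equation}\label{rule}
T^hf(x)=\frac1h\,\E[f(x+hX)\,W]=\E\Big[\frac{f(x+hX)-f(x-hX)}{2h}\,W\Big].
\end{equation}
The expectation is only a notation for a finite sum, which is computed in full. Hence \eqref{rule} is a deterministic mixture of central differences. The \emph{error constant} of the rule is the least $\varepsilon$ such that
\[
\|T^hf(x)-P_B\nabla f(x)\|\le\varepsilon Hh^p\qquad\text{for all }x,\ h,\ H\text{ and }f\in\cF_p(H).
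\]
We build rules by two operations.

\medskip\noindent\emph{Merging.} Let $B$ be a disjoint union of blocks $B'$, with rules $(X_{B'},W_{B'})$. Choose $B'$ with probability $|B'|/|B|$ and set
\[
(Y,V)=\Big(X_{B'},\ \frac{|B|}{|B'|}W_{B'}\Big).
\]
The estimate of this rule is the sum of the given estimates, which lie in orthogonal subspaces. Therefore
\begin{equation}\label{merge}
\varepsilon_B^2\le\sum_{B'}\varepsilon_{B'}^2,\qquad\text{and}\qquad
\E\|V\|^2\le v|B|^2\quad\text{if}\quad\E\|W_{B'}\|^2\le v|B'|^2\ \text{ for all }B'.
\end{equation}

\noindent\emph{Doubling.} Let $(Y,V)$ and $(Y',V')$ be independent copies of a rule with estimate $T^h$, and set
\[
(X,W)=\Big(Y+Y',\ \frac{V+V'}2\Big).
\]
All the vectors are centered, so $\E\|X\|^2=2\E\|Y\|^2$ and $\E\|W\|^2=\frac12\E\|V\|^2$. The two copies are exchangeable, so the new estimate is
\begin{equation}\label{double}
\frac1h\,\E[f(x+hY'+hY)\,V]=\E\,[T^hf(x+hY')].
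\end{equation}
Thus doubling halves the second moment of the weights, while the old error is only averaged over shifted base points.

\medskip
Let $\cP_0,\dots,\cP_s$ be partitions of $\{1,\dots,n\}$, each refining the next, with $\cP_0$ made of singletons. On $\{i\}$ take $X=W=\pm e_i$ with equal probabilities; this is the central difference with step $h$. For $t=1,\dots,s$ and $B\in\cP_t$, merge the rules of the blocks of $\cP_{t-1}$ contained in $B$, and double the result. Finally merge the rules of all the blocks of $\cP_s$. We call the outcome the \emph{nested rule}.

\begin{theorem}\label{thm:two}
Let $k=2^s$. The nested rule satisfies $\E\|W\|^2\le n^2/k$ and, for all $f\in\cF_2(H)$ and all $x$,
\begin{equation}\label{general}
\|T^hf(x)-\nabla f(x)\|\le Hh^2\Big(\frac{\sqrt n}6+\sum_{t=1}^s2^{t-2}\sqrt{|\cP_t|}\Big).
\end{equation}
If $\cP_t$ consists of consecutive intervals of length $16^t$, the last one possibly shorter, then the rule has at most $512^kn/256$ atoms and
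\begin{equation}\label{special}
\|T^hf(x)-\nabla f(x)\|\le Hh^2\Big(\frac{5\sqrt n}{12}+\frac k2\Big).
\end{equation}
\end{theorem}

\begin{proof}
By induction, the rule of a block $B\in\cP_t$ has $\E\|X\|^2=2^t$ and $\E\|W\|^2\le2^{-t}|B|^2$. With \eqref{merge}, this gives the bound on the weights.

Let $\mathcal E_t=(\sum_{B\in\cP_t}\varepsilon_B^2)^{1/2}$, the error constants being those of the rules at level $t$. By Taylor's formula a central difference has error at most $Hh^2/6$, so $\mathcal E_0\le\sqrt n/6$. In the doubling at level $t$ we have $\E Y'=0$ and $\E\|Y'\|^2=2^{t-1}$. Hence \eqref{taylor} gives
\[
\|\E\nabla f(x+hY')-\nabla f(x)\|\le2^{t-2}Hh^2 .
\]
By \eqref{double}, this doubling adds at most $2^{t-2}$ to the error constant of the block, whatever its size. From \eqref{merge} and the triangle inequality,
\[
\mathcal E_t\le\mathcal E_{t-1}+2^{t-2}\sqrt{|\cP_t|},
\]
and \eqref{general} follows.

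For the intervals, $\sqrt{|\cP_t|}\le4^{-t}\sqrt n+1$. Since $\sum_{t\ge1}2^{-t-2}=1/4$ and $\sum_{t=1}^s2^{t-2}\le k/2$, we obtain \eqref{special}. Let $M_t$ be the largest number of atoms of a rule at level $t$. A block has at most $16$ sub-blocks, so $M_t\le(16M_{t-1})^2$, that is, $256M_t\le(256M_{t-1})^2$. As $M_0=2$, we get $256M_s\le512^k$. The last merging involves at most $n$ blocks.
\end{proof}

The growth of the blocks matters twice. It makes the contributions of the levels to the coefficient of $\sqrt n$ summable, and it keeps the number of choices at each node of the construction bounded.

For $p>2$ the shift in \eqref{double} creates terms of order lower than $h^p$. They can be cancelled level by level at a summable cost, with the following result.

\begin{theorem}\label{thm:p}
For every $p\ge2$ there is a constant $C_0\ge1$ with the following property. For all integers $n,k\ge1$ there is a rule on $\{1,\dots,n\}$ with at most $ne^{C_0k}$ atoms and $\E\|W\|^2\le C_0n^2/k$, such that
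\[
\|T^hf(x)-\nabla f(x)\|\le C_0Hh^p\big(\sqrt n+k^{p/2}\big)
\qquad\text{for all }f\in\cF_p(H),\ x\in\R^n,\ h>0 .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:p}.

\section{Estimation Error with Noisy Data}\label{sec:noise}

\noindent\textit{The nested scheme}

\medskip\noindent
Consider a rule with at most $N/2$ atoms $(X_a,W_a)$, of probabilities $\pi_a>0$. Evaluate $f$ at $x+hX_a$ exactly $N_a=\lceil N\pi_a/2\rceil$ times, and give each value the weight $\pi_aW_a/(hN_a)$. This takes at most $N$ evaluations; the unused ones get weight zero. The resulting linear scheme has $G(x)=T^hf(x)$ and
\begin{equation}\label{alloc}
\sum_j\|w_j\|^2=\sum_a\frac{\pi_a^2\|W_a\|^2}{h^2N_a}\le\frac{2\,\E\|W\|^2}{Nh^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}: upper bounds]
Let $p=2$ and $N\ge4n$. Let $k$ be the largest power of two with $9k\le\log_2(128N/n)$. Then the rule in \eqref{special} has at most $N/2$ atoms, and $k\ge\ell/(18\log2)$. Take $h^2=2r^2/k$. By \eqref{alloc} the scheme is $r$-stable, and its truncation error is at most
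\[
Hr^2\Big(1+\frac{5\sqrt n}{6k}\Big)\le Hr^2\Big(1+\frac{11\sqrt n}{\ell}\Big).
\]
If $2n\le N<4n$, CFD with step $\sqrt2\,r$ is $r$-stable. Its error is at most $\sqrt nHr^2/3$, which is below the same bound.

For $p\ge3$, take $m_p=\max\{2e^{C_0},p+1\}$ and apply Theorem~\ref{thm:p} with
\[
k=\big\lfloor C_0^{-1}\log(N/(2n))\big\rfloor\ge1,\qquad h^2=2C_0r^2/k .
\]
The rule has at most $N/2$ atoms and the scheme is $r$-stable. Since $k\ge c\ell$, its error is at most $C\kappa_pHr^p$. This proves (i).

The root mean squared error of these schemes is at most $C\kappa_pHr^p+n\lambda/(r\sqrt N)$. The choice $r^{p+1}=n\lambda/(\kappa_pH\sqrt N)$ gives the upper bound in (iii).
\end{proof}

\noindent\textit{Arbitrary fixed designs}

\medskip\noindent
A probability density $q$ on a subspace $\cL\subseteq\R^n$ will be called \emph{regular} if it is even and $\mathcal C^1$, if $q$ and $\nabla q$ decay faster than every power, and if
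\begin{equation}\label{fisher}
\int_{\{q>0\}}\frac{(\partial_wq)^2}{q}\le2\|w\|^2\qquad\text{for all }w\in\cL .
\end{equation}
The next proposition provides smooth functions whose gradients at the origin vary in at least $n/2$ directions, while each design point carries a bounded amount of information on them.

\begin{proposition}\label{prop:hard}
There is a constant $C_1$, depending only on $p$, with the following property. Let $N\ge n$, $u_1,\dots,u_N\in\R^n$ and $\Gamma=C_1\min\{\ell^{p/2},\sqrt n\}$. Then there are a subspace $\cL$ of dimension $d\ge n/2$, a regular density $q$ on $\cL$, and functions $g_\theta:\R^n\to\R$, of class $\mathcal C^1$ in the parameter $\theta\in\cL$, such that whenever $q(\theta)>0$
\[
g_\theta\in\cF_p(\Gamma),\qquad\nabla g_\theta(0)=\theta,\qquad
\|\nabla_\theta\,g_\theta(u_j)\|\le1\quad(j=1,\dots,N).
\]
\end{proposition}

\noindent The proof is in Appendix~\ref{app:hard}.

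\begin{proof}[Proof of Theorem~\ref{thm:main}: lower bounds]
We may take $x=0$. Fix a design and an estimate $\widehat G$ with finite worst-case error. Define $\beta,\varrho>0$ by
\[
\beta=H\varrho^p/\Gamma,\qquad \beta\varrho=\lambda\sqrt{n/N}.
\]
Apply Proposition~\ref{prop:hard} to the points $u_j/\varrho$, and put $f_\theta(y)=\beta\varrho\,g_\theta(y/\varrho)$. If $q(\theta)>0$, then $f_\theta\in\cF_p(H)$, $\nabla f_\theta(0)=\beta\theta$ and $\|\nabla_\theta f_\theta(u_j)\|\le\beta\varrho$.

We now run the van Trees argument. Draw $\theta$ from $q$, and let $\mathsf p(\theta,\tilde f)$ be the joint density of $\theta$ and the data. Then
\[
\nabla_\theta\log\mathsf p=\nabla\log q(\theta)+\lambda^{-2}\sum_j\epsilon_j\nabla_\theta f_\theta(u_j).
\]
The summands are orthogonal in mean square, so by \eqref{fisher}
\begin{equation}\label{score}
\E\|\nabla_\theta\log\mathsf p\|^2\le2d+N\beta^2\varrho^2/\lambda^2=2d+n .
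\end{equation}
Let $\hat\theta$ be the projection of $\widehat G/\beta$ onto $\cL$. Integration by parts in $\theta$, for fixed data, gives $\E\ip{\hat\theta-\theta}{\nabla_\theta\log\mathsf p}=d$. By the Cauchy--Schwarz inequality,
\[
\E\|\hat\theta-\theta\|^2\ge\frac{d^2}{2d+n}\ge\frac n8 .
\]
It follows that
\[
\mathcal R_p(n,N)\ge\beta\sqrt{\frac n8}
=\frac1{\sqrt8}\Big(\frac{H\sqrt n}{\Gamma}\Big)^{\frac1{p+1}}\Big(\frac{n\lambda}{\sqrt N}\Big)^{\frac p{p+1}} .
\]
Since $\sqrt n/\Gamma\ge\kappa_p/(2C_1)$, part (iii) is proved.

For (ii), let $b$ be the worst-case truncation error of an $r$-stable scheme, and put $t=n\lambda/(r\sqrt N)$. By (iii),
\[
b+t\ge c\,(\kappa_pHr^p)^{\frac1{p+1}}\,t^{\frac p{p+1}} .
\]
The number $b$ does not depend on $\lambda$, so $t>0$ is arbitrary. For $t=(c/2)^{p+1}\kappa_pHr^p$ the right-hand side equals $2t$, and hence $b\ge t$.
\end{proof}

\noindent\textit{Randomized designs}

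\medskip\noindent
Let $\mathcal R_p^*(n,N)$ be the minimax error when the points may be chosen at random and may depend on earlier observations.

\begin{corollary}\label{cor}
For $n\ge2$ and $N\ge m_pn$,
\[
c\,\kappa_p^{1/(p+1)}\le\frac{\mathcal R_p(n,N)}{\mathcal R^*_p(n,N)}\le C\,\kappa_p^{1/(p+1)} .
\]
As $n\to\infty$, the ratio stays bounded if and only if $\log N=\Omega(n^{1/p})$.
\end{corollary}

\begin{proof}
It suffices to show that $\mathcal R_p^*$ has the order in Theorem~\ref{thm:main}(iii), with $1$ in place of $\kappa_p$. By \cite[Proposition~1]{LDT}, finite differences of radius $r$ along $K$ independent random orthonormal bases use $2\lceil p/2\rceil nK$ evaluations and have mean squared error at most $C(H^2r^{2p}+n\lambda^2/(Kr^2))$ on $\cF_p(H)$. Taking $K$ maximal and optimizing $r$ gives the upper bound.

For the lower bound, use the family \eqref{bump} of Appendix~\ref{app:hard}. It has $\Gamma=C\sqrt n$, does not depend on the design, and satisfies $\|\nabla_\theta g_\theta(u)\|\le1$ at every $u$. The rule that selects the points contributes no term to the score, and the vectors $\epsilon_j\nabla_\theta f_\theta(u_j)$ are martingale differences. Hence \eqref{score} and the rest of the preceding proof remain valid.
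\end{proof}

\section{Numerical Illustration}\label{sec:num}

The constants in Theorem~\ref{thm:main} have not been optimized, and for moderate budgets one should use \eqref{general} directly. Take $s=1$ and let $\cP_1$ consist of $n/b$ blocks of size $b$. The rule is generated by $N=4bn$ equally likely choices: a block, and an ordered pair of signed coordinate vectors in it. With one evaluation per choice,
\[
\sum_j\|w_j\|^2=\frac{\E\|W\|^2}{Nh^2}\le\frac{n^2}{2Nh^2},
\]
so the scheme is $r$-stable for $r^2=2h^2$. By \eqref{general}, its truncation error is at most
\[
\frac{\sqrt n\,Hr^2}{6}\Big(\frac12+\frac{3}{2\sqrt b}\Big).
\]
For $b>9$ this is strictly below the lower bound \eqref{floor} on the worst-case error of NMXFD with the same budget and variance. Table~\ref{tab} lists some values of the ratio. They come from the formula, not from simulations.

\begin{table}[htbp]
\centering
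\caption{Error bound of the one-level nested scheme, divided by $\sqrt nHr^2/6$}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
Block size $b$ & 16 & 36 & 100 & 900\\
Evaluations $N$ & $64n$ & $144n$ & $400n$ & $3600n$\\
Ratio & 0.875 & 0.75 & 0.65 & 0.55\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

Additional function evaluations can reduce the deterministic error of a gradient estimate, beyond what they gain by averaging the noise. For a Lipschitz Hessian, the nested scheme replaces the factor $\sqrt n$ of CFD and NMXFD by one of order $1+\sqrt n/\log(eN/n)$, and no fixed design does better. The gain is logarithmic, and the lower bound shows that this is inherent in the problem. Fixed designs reach the accuracy of randomized ones at $\log N\asymp\sqrt n$, and at $\log N\asymp n^{1/p}$ when the $p$-th derivative is Lipschitz. The optimal constants, and the behaviour of the scheme inside an optimization algorithm, are not addressed here.

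\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:p}}\label{app:p}

We first construct a signed correction that cancels the low order moments of a shift. It is large but rare, so it has little effect on second moments.

\begin{lemma}\label{lem:corr}
Let $Y$ be a symmetric, finitely supported random vector in $\R^b$ with $\|Y\|\le R$, and let $L\ge2$. There is a random pair $(J,\omega)\in\R^b\times\R$, independent of $Y$, with the same law as $(-J,\omega)$ and at most $(2b)^C$ atoms, such that
\[
\E[\omega\,\Pi(Y+J)]=\Pi(0)
\]
for every polynomial $\Pi$ of degree less than $p$, and
\[
\E\omega^2\le1+\frac CL,\qquad \E\|J\|^2\le\frac CL\,\E\|Y\|^2,\qquad\|J\|\le p^2LR .
\]
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem and symmetrization, there is a symmetric probability measure $\mu$ on the support of $Y$, with at most $2(b+1)^p$ atoms, whose moments up to degree $p$ are those of $Y$. Set
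\[
\nu=\sum_{l=0}^{p-1}(\delta_0-\mu)^{*l}=\sum_{l=0}^{p-1}\alpha_l\,\mu^{*l},
\]
where the $\alpha_l$ depend only on $p$. The signed measure $\nu$ is symmetric and has mass one, and $\nu*\mu=\delta_0-(\delta_0-\mu)^{*p}$. Convolution with $\delta_0-\mu$ lowers the degree of a polynomial. Hence $\int\Pi\,d(\nu*\mu)=\Pi(0)$ if $\deg\Pi<p$.

Let $\gamma_1,\dots,\gamma_p$ solve the Vandermonde system
\[
\sum_j\gamma_jj^i=0\quad(i=0,1),\qquad\sum_j\gamma_jj^i=L^{-i}\quad(2\le i<p).
\]
Then $|\gamma_j|\le CL^{-2}$. With probability $1-L^{-3}$, put $J=0$ and $\omega=(1-L^{-3})^{-1}$. Otherwise choose $(j,l)$ uniformly in $\{1,\dots,p\}\times\{0,\dots,p-1\}$, draw $S$ from $\mu^{*l}$, and put
\[
J=jLS,\qquad\omega=p^2L^3\gamma_j\alpha_l .
\]
If $\Pi$ is homogeneous of degree $i<p$, then
\[
\E[\omega\,\Pi(J)]=\Pi(0)+L^i\Big(\sum_j\gamma_jj^i\Big)\int\Pi\,d\nu=\int\Pi\,d\nu ;
\]
for $i=0$ and $i=1$ we used the mass and the symmetry of $\nu$. By linearity, $\E[\omega\Pi(Y+J)]=\int\Pi\,d(\nu*\mu)=\Pi(0)$ whenever $\deg\Pi<p$. Finally,
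\[
\E\omega^2\le(1-L^{-3})^{-1}+CL^{-3}L^6L^{-4},\qquad
\E\|J\|^2\le L^{-3}p^3L^2\,\E\|Y\|^2 .
\]
The bounds on $\|J\|$ and on the number of atoms are immediate from the definition.
\end{proof}

We also use Richardson extrapolation. Let $c_1,\dots,c_p$ satisfy $\sum_jc_j=1$ and $\sum_jc_jj^i=0$ for $1\le i<p$, so that
\begin{equation}\label{rich}
\sum_jc_j\Pi(jw)=\Pi(0)\qquad\text{if }\deg\Pi<p .
\end{equation}
The \emph{extrapolation} of a rule $(X,W)$ is $(jX,\,pc_jW/j)$, with $j$ independent and uniform in $\{1,\dots,p\}$. Its estimate is $\sum_jc_jT^{jh}$. It costs a constant factor, so we apply it only at the first and at the last step.

\medskip\noindent\emph{First step.} On each singleton $\{i\}$, extrapolate the central difference rule. The central difference with step $jh$ is the mean of $\partial_if(x+jhue_i)$ over $u\in[-1,1]$. By \eqref{taylor} and \eqref{rich}, the extrapolated rule has error constant at most $C$. It has $2p$ atoms, $\|X\|\le p$ and $\E\|W\|^2\le C$.

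\medskip\noindent\emph{Intermediate levels.} Put $R_0=p$ and $R_t=(2+p^22^t)R_{t-1}$. Then $R_t\le2^{Ct^2}$ for $t\ge1$. Fix a positive integer $\alpha$, depending only on $p$, such that $b_t=2^{\alpha t^2}$ satisfies
\begin{equation}\label{bt}
\sqrt{b_t}\ge2^tR_t^p\qquad(t\ge1).
\end{equation}
Let $\cP_t$ be the partition into consecutive intervals of length $b_t$, the last one possibly shorter. These partitions are nested.

For $B\in\cP_t$, merge the rules of its sub-blocks into a rule $(Y,V)$ with estimate $T^h$. Take $(J,\omega)$ from Lemma~\ref{lem:corr}, in $\R^B$ and with $L=2^t$. Let $(Y',V')$ be a copy of $(Y,V)$, the three pairs being independent. The rule of $B$ is
\[
(X,W)=\Big(Y+Y'+J,\ \omega\,\frac{V+V'}2\Big).
\]
It is symmetric, and by induction $\|X\|\le R_t$ and $\|Y'+J\|\le R_t$. As in \eqref{double}, its estimate is
\[
\E\big[\omega\,T^hf(x+h(Y'+J))\big].
\]
Let $\varepsilon$ be the error constant of the merged rule. By \eqref{taylor} and Lemma~\ref{lem:corr}, applied to the entries of $\Pi_x(h\,\cdot)$, the new error constant is at most $(\varepsilon+R_t^p)\,\E|\omega|$.

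Define $\mathcal E_t$ as in the proof of Theorem~\ref{thm:two}. Let $v_t$, $\sigma_t^2$ and $M_t$ be the maxima over $B\in\cP_t$ of $\E\|W\|^2/|B|^2$, of $\E\|X\|^2$ and of the number of atoms. With $\xi_t=1+C2^{-t}$, we obtain from \eqref{merge}, \eqref{bt} and Lemma~\ref{lem:corr}
\begin{gather*}
v_t\le\tfrac12\xi_tv_{t-1},\qquad\sigma_t^2\le2\xi_t\sigma_{t-1}^2,\qquad
M_t\le(b_tM_{t-1})^2(2b_t)^C,\\
\mathcal E_t\le\xi_t\Big(\mathcal E_{t-1}+R_t^p\sqrt{|\cP_t|}\Big)
\le\xi_t\big(\mathcal E_{t-1}+2^{-t}\sqrt n+R_t^p\big).
\end{gather*}
The product of all the $\xi_t$ is finite, and $R_t\ge2R_{t-1}$. Moreover $2^{-t}\log M_t\le2^{-(t-1)}\log M_{t-1}+Ct^22^{-t}$. Hence, for every $s\ge0$,
\begin{equation}\label{levels}
v_s\le C2^{-s},\qquad\sigma_s^2\le C2^s,\qquad\log M_s\le C2^s,\qquad
\mathcal E_s\le C(\sqrt n+R_s^p).
\end{equation}

\noindent\emph{Last step.} Let $s\ge0$ be the least integer with $2^s\ge\log(ek)$, and put $K=\lceil k/2^s\rceil$ and $b_*=k^pb_s$. Since $2^s\le2\log(ek)\le2k$,
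\begin{equation}\label{last}
k\le2^sK\le3k,\qquad R_s\le C\sqrt k,\qquad\log b_*\le C2^s .
\end{equation}
Partition the coordinates into consecutive intervals of length $b_*$, the last one possibly shorter. On each of them, merge the rules of level $s$ into a rule $(Y,V)$, with estimate $T^h$ and error constant $\varepsilon$. Take $K$ independent copies $(Y_i,V_i)$ and extrapolate the rule $(\sum_iY_i,\ K^{-1}\sum_iV_i)$. By exchangeability, the resulting estimate is
\[
\sum_jc_j\,\E\big[T^{jh}f(x+jhS)\big],\qquad S=Y_2+\dots+Y_K .
\]
By \eqref{taylor} and \eqref{rich}, its error constant is at most $C(\varepsilon+\E\|S\|^p)$.

The Hoffmann-J{\o}rgensen inequality \cite[Theorem~6.20]{LT} states that a sum $S$ of independent centered vectors of norm at most $R$ satisfies $(\E\|S\|^p)^{1/p}\le C(\E\|S\|+R)$. With \eqref{levels} and \eqref{last}, it gives
\[
\E\|S\|^p\le C(\sqrt K\sigma_s+R_s)^p\le Ck^{p/2}.
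\]
Finally merge all the blocks. The error constant of the final rule is at most
\[
C\Big(\mathcal E_s+k^{p/2}\big(\sqrt{n/b_*}+1\big)\Big)\le C(\sqrt n+k^{p/2}).
\]
It has $\E\|W\|^2\le Cv_sn^2/K\le Cn^2/k$, and at most $np\,(b_*M_s)^K\le ne^{Ck}$ atoms. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

The first lemma discards at most half of the dimensions. In the remaining ones, all differences of design points are controlled by a family of vectors whose frame bound depends only on $N/n$.

\begin{lemma}\label{lem:proj}
Let $u_1,\dots,u_N\in\R^n$, $N\ge n$ and $\Delta=6N/n$. There are a subspace $\cL$ of dimension at least $n/2$, with orthogonal projector $P$, and finitely many vectors $v_a\in\cL$ of norm at most one, such that for all $z\in\cL$
\begin{equation}\label{frame}
\sum_a\ip{v_a}{z}^2\le2\Delta^2\|z\|^2
\end{equation}
and, for all $y,y'\in\{0,Pu_1,\dots,Pu_N\}$ with $\|y-y'\|\ge1$,
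\begin{equation}\label{pairs}
|\ip{z}{y-y'}|\le34\,\|y-y'\|^2\max_a|\ip{v_a}{z}| .
\end{equation}
\end{lemma}

\begin{proof}
Given a subspace $\cL$, let $y_i$ be the projection of $u_i$ onto it. Let $\rho$ range over $\{2,4,8,\dots\}$, and define
\[
\psi_{i\rho}=
\begin{cases}
1&\text{if }\|y_i\|\le2\rho,\\[2pt]
\displaystyle\min\Big\{1,\ \frac1{\Delta\rho}\sum_{j=1}^N\Big(1-\frac{\|y_i-y_j\|^2}{\rho^2}\Big)_+\Big\}&\text{otherwise,}
\end{cases}
\]
\[
\Phi(\cL)=\sum_i\frac1{1+\|y_i\|^2}+\sum_{i,\rho}\frac{\mathbf 1\{\|y_i\|\le\rho\}}{\rho}+\sum_{i,\rho}\frac{\psi_{i\rho}}{\rho}.
\]
We have $0\le\Phi\le3N$. Passing to a smaller subspace does not increase any norm or distance, so it does not decrease any summand.

Start from $\cL=\R^n$. As long as some unit vector $z\in\cL$ satisfies $\Phi(\cL\cap z^\perp)>\Phi(\cL)+\Delta$, replace $\cL$ by $\cL\cap z^\perp$. This happens at most $3N/\Delta=n/2$ times. Let $\cL$ be the final subspace. Removing any unit direction $z\in\cL$ increases each of the three sums by at most $\Delta$. It lowers the squared norm of a vector $y\in\cL$ by $\ip yz^2$.

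The first sum therefore gives
\begin{equation}\label{s1}
\sum_i\frac{\ip{y_i}{z}^2}{(1+\|y_i\|^2)^2}\le\Delta .
\end{equation}
Call $(i,\rho)$ \emph{far} if $\|y_i\|>2\rho$, and in that case let $I_{i\rho}=\{j:\|y_i-y_j\|\le\rho\}$. Each $j\in I_{i\rho}$ has $\|y_j\|>\rho$, and this norm becomes at most $\rho$ when the direction of $y_i$ is removed. The second sum thus gives $|I_{i\rho}|\le\Delta\rho$.

Consequently, for a far pair,
\[
\psi_{i\rho}=\frac1{\Delta\rho}\sum_{j\in I_{i\rho}}\Big(1-\frac{\|y_i-y_j\|^2}{\rho^2}\Big).
\]
Remove a unit direction $z$, and evaluate the right-hand side with the new distances and the old set $I_{i\rho}$. The result is at most one, so it is a lower bound for the new value of $\psi_{i\rho}$. The third sum now gives
\begin{equation}\label{s3}
\sum_{(i,\rho)\text{ far}}\ \sum_{j\in I_{i\rho}}\frac{\ip{y_i-y_j}{z}^2}{\rho^4}\le\Delta^2 .
\end{equation}

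Let the $v_a$ be the vectors $y_i/(1+\|y_i\|^2)$, together with the vectors $(y_i-y_j)/\rho^2$ for $(i,\rho)$ far and $j\in I_{i\rho}$. They are finitely many and have norm at most one. Inequality \eqref{frame} follows from \eqref{s1} and \eqref{s3}.

To prove \eqref{pairs}, let $\delta=\|y-y'\|\ge1$ and $M=\max_a|\ip{v_a}z|$, and assume $\|y\|\ge\|y'\|$. Choose $\rho$ with $\delta\le\rho\le2\delta$. If $\|y\|>2\rho$, then $y'\ne0$ and $(y-y')/\rho^2$ is one of the $v_a$, so $|\ip z{y-y'}|\le4\delta^2M$. Otherwise
\[
|\ip zy|+|\ip z{y'}|\le2(1+4\rho^2)M\le34\,\delta^2M .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dens}
Let finitely many vectors $v_a\in\cL$ have norm at most one and satisfy $\sum_a\ip{v_a}z^2\le\Lambda\|z\|^2$ on $\cL$, with $\Lambda\ge1$. There is a regular density $q$ on $\cL$ that vanishes unless
\[
\max_a|\ip{v_a}{z}|\le A:=\sqrt{2\log(16\Lambda)}+\pi/2 .
\]
\end{lemma}

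\begin{proof}
Zero vectors $v_a$ can be discarded. Let $\tau=\sqrt{2\log(16\Lambda)}$. Let $\chi(t)$ be equal to $1$ for $|t|\le\tau$, to $\cos^4(|t|-\tau)$ for $\tau<|t|<A$, and to $0$ otherwise. This function is even and log-concave, and has a Lipschitz derivative. On $(-A,A)$, the function $\Psi=-\log\chi$ is $\mathcal C^1$ and satisfies almost everywhere
\begin{equation}\label{psi}
0\le\Psi''(t)\chi(t)\le4\cdot\mathbf 1\{|t|>\tau\}.
\end{equation}
Define
\[
q(z)\propto e^{-\|z\|^2/2}\prod_a\chi(\ip{v_a}{z}).
\]
Only \eqref{fisher} needs a proof. The gradient of $q$ is locally Lipschitz, and the first and second derivatives have Gaussian decay. So $\int\partial_w^2q=0$. Almost everywhere, $\partial_w^2q$ equals $(\partial_wq)^2/q+q\,\partial_w^2\log q$ on the convex set $\{q>0\}$ and vanishes outside it. Therefore
\begin{equation}\label{fi}
\int_{\{q>0\}}\frac{(\partial_wq)^2}{q}=\|w\|^2+\sum_a\ip{v_a}{w}^2\,\E_q\Psi''(\ip{v_a}{Z}).
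\end{equation}

Let $q_a$ be the probability density obtained by omitting the factor of index $a$. Marginals of log-concave functions are log-concave, by Pr\'ekopa's theorem. Hence the marginal of $q_a$ along $v_a/\|v_a\|$ is the standard normal density times an even log-concave function. Such a function is nonincreasing in $|t|$, so the tail probabilities of this marginal are at most those of the standard normal law. Since $\|v_a\|\le1$,
\[
\mathbb P_{q_a}\big(|\ip{v_a}{Z}|>\tau\big)\le2e^{-\tau^2/2}=\frac1{8\Lambda}.
\]
By \eqref{psi},
\[
\E_q\Psi''(\ip{v_a}Z)=\frac{\E_{q_a}(\Psi''\chi)(\ip{v_a}Z)}{\E_{q_a}\chi(\ip{v_a}Z)}
\le\frac{4/(8\Lambda)}{7/8}\le\frac1\Lambda,
\]
where $\Psi''\chi$ is set to zero outside $(-A,A)$. Substituting in \eqref{fi} proves \eqref{fisher}.
\end{proof}

We now construct two families, one for each term of the minimum that defines $\Gamma$.

\medskip\noindent\emph{A family with constant $C\ell^{p/2}$.} Take $\cL$, $P$ and the $v_a$ from Lemma~\ref{lem:proj}. Take $q$ and $A$ from Lemma~\ref{lem:dens} with $\Lambda=2\Delta^2$, so that $A\le C\sqrt\ell$. Let $\cY$ be a maximal subset of $\{0,Pu_1,\dots,Pu_N\}$ that contains $0$ and has mutual distances at least one. Every $Pu_j$ is within distance one of $\cY$. On $\cL$ define
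\[
\phi(z)=\max_{y\in\cY}\Big(\ip yz-\frac{\|y\|^2}4\Big),\qquad
F(x)=\frac{\|x\|^2}2-\min_{z\in\cL}\big(\phi(z)+\|x-z\|^2\big).
\]
Let $\prox(x)$ be the minimizer. By the basic properties of the Moreau envelope \cite{Mo}, the minimum has gradient $2(x-\prox(x))$ and $\prox$ is firmly nonexpansive. Hence $\nabla F(x)=2\prox(x)-x$ is $1$-Lipschitz.

We claim that
\begin{equation}\label{key}
\nabla F(y+w)=w\qquad\text{if }y\in\cY,\ w\in\cL\text{ and }\max_a|\ip{v_a}w|\le\tfrac1{136}.
\end{equation}
Indeed, at the point $y/2+w$, the affine function of index $y'\in\cY$ minus that of index $y$ equals
\[
\ip{y'-y}{w}-\tfrac14\|y'-y\|^2,
\]
which is nonpositive by \eqref{pairs}. So $y\in\partial\phi(y/2+w)$. This is the optimality condition for $\prox(y+w)=y/2+w$, and \eqref{key} follows.

Let $Z=Z_1+\dots+Z_{p-1}$, with independent summands of density $q$. Put $\eta=1/(136pA)$ and
\[
g_\theta(x)=\frac1\eta\,\E F\big(Px+\eta(\theta+Z)\big)-\frac\eta2\|\theta\|^2 .
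\]
The function $F$ has at most quadratic growth and $q$ decays rapidly, so we may differentiate under the expectation. In particular $g_\theta(x)$ is $\mathcal C^1$ in $\theta$.

Suppose that $q(\theta)>0$. Then $w=\eta(\theta+Z)$ satisfies the condition in \eqref{key} almost surely, and $\E w=\eta\theta$. Taking $y=0$ in \eqref{key} gives $\nabla g_\theta(0)=\theta$. Taking $y\in\cY$ with $\|Pu_j-y\|\le1$ gives
\[
\nabla_\theta g_\theta(u_j)=\E\nabla F(Pu_j+w)-\eta\theta
=\E\big[\nabla F(Pu_j+w)-\nabla F(y+w)\big],
\]
and this vector has norm at most one.

It remains to check smoothness. Let $\varphi:\cL\to\R$ be $K$-Lipschitz. Then $x\mapsto\E\varphi(x+\eta Z_1)$ is $\mathcal C^1$ and, for a unit vector $v\in\cL$,
\[
\partial_v\,\E\varphi(x+\eta Z_1)=-\frac1\eta\int\varphi(x+\eta z)\,\partial_vq(z)\,dz .
\]
By \eqref{fisher} and the Cauchy--Schwarz inequality, $\int|\partial_vq|\le\sqrt2$. So this derivative is $(\sqrt2K/\eta)$-Lipschitz. Apply this fact $p-1$ times, starting from a derivative of $F$ along a unit vector, which is $1$-Lipschitz. It follows that $g_\theta\in\mathcal C^p$ and that $D^pg_\theta$ is Lipschitz with constant
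\[
\eta^{-1}(\sqrt2/\eta)^{p-1}\le C\ell^{p/2}.
\]

\noindent\emph{A family with constant $C\sqrt n$.} Take $\cL=\R^n$, and take $q$ from Lemma~\ref{lem:dens} with $v_a=e_a$ and $\Lambda=1$. Then $\|\theta\|\le4\sqrt n$ whenever $q(\theta)>0$. Fix a smooth function $\zeta:\R\to[0,1]$ with $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$, and put
\begin{equation}\label{bump}
g_\theta(x)=\ip{\theta}{x}\,\zeta(\|x\|^2).
\end{equation}
Clearly $\nabla g_\theta(0)=\theta$, and $\|\nabla_\theta g_\theta(x)\|\le1$ for every $x$. On the unit ball the first two derivatives of $\|x\|^2$ have norm at most $2$, and the higher ones vanish. The chain and product rules give $\|D^{p+1}g_\theta\|\le C\|\theta\|\le C\sqrt n$.

\medskip
Using the first family when $\ell^{p/2}\le\sqrt n$, and the second one otherwise, proves the proposition. \qed

\end{document}
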